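\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Gap}{Gap}

\title[Weighted Mirror Descent for VIs by Tangent Planes]
{A Tangent Plane Proof for Mirror Descent with Weighted Outputs for
Constrained Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns mirror descent for variational inequalities with a
$\delta$-monotone operator on a convex compact set. Alkousa, Alashqar,
Stonyakin, Nabhani and Ablaev estimated the gap at an average of the iterates
weighted by powers of the step sizes. We give a simpler proof of their theorem,
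for the whole range of parameters and with the same constants. The proof follows
the height of the tangent plane of the prox-function above a fixed point. Two
inequalities are added, and the result telescopes. No three points identity,
conjugate function or summation by parts is needed. The same argument covers
non-monotone adaptive step sizes and the problem with functional constraints.
\end{abstract}

\maketitle

\section{Introduction}

Variational inequalities (VIs) give a common form to convex minimization, saddle
point and equilibrium problems \cite{FP}. When the operator is monotone and
Lipschitz continuous, the Mirror Prox method \cite{Nem} reaches the accuracy
$O(1/N)$ in $N$ iterations. When it is monotone and only bounded, the accuracy
$O(1/\sqrt N)$ is reached by mirror descent \cite{NY,BT} and by dual averaging
\cite{Nes}.

The output of mirror descent is an average of its iterates, and for time-varying
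step sizes $\gamma_k$ the weights matter. With $\gamma_k$ of order $1/\sqrt k$,
the traditional weights $\gamma_k$ leave a factor $\log N$ in the estimate. On a
bounded set this factor disappears for equal weights, by the regret bound of
Zinkevich \cite{Zin}, and for the weights $\gamma_k^{-1}$ of Nedi\'c and Lee
\cite{NL}. Zhu, Zhang and Xia \cite{ZZX} treated all the weights
$\gamma_k^{-m}$, $m\ge-1$, for the projected subgradient method. Their result
was carried over to mirror descent in \cite{ASAA}, and to VIs with
$\delta$-monotone operators by Alkousa, Alashqar, Stonyakin, Nabhani and Ablaev
\cite[Theorem 3.5]{Source}. For later work on VIs with functional constraints,
see \cite{Later}.

The shortest earlier proof that we know of such an estimate has two stages. The
first obtains an inequality for one iteration from the three points identity of
Chen and Teboulle \cite{CT}; a compact version is in \cite[Appendix B.2]{AO},
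and expositions are in \cite{BG,Ora}. The weighted sum of these inequalities
does not telescope, so the second stage sums it by parts and estimates the
resulting terms, as in \cite{Zin,ZZX,Source}. The first stage can also be done
in the dual space \cite{NY}, using the smoothness of the conjugate of the
prox-function.

In this paper we prove \cite[Theorem 3.5]{Source} without these tools. We fix a
point $u$ and follow the height $t_k$ above $u$ of the tangent plane of the
prox-function at the $k$th iterate. This height is a sum of two terms. Strong
convexity bounds one of them and the definition of the step bounds the other.
Moreover, the additive constant in the prox-function can be chosen so that all
the heights are non-negative, and then increasing multipliers do not obstruct
telescoping.

Both devices have predecessors. Up to sign and an additive constant, $t_k$ is
the dual Lyapunov function of Nemirovski and Yudin \cite{NY} written in primal
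variables. Normalizing the prox-function so that its multiplier may be increased
comes from Nesterov's dual averaging \cite{Nes}, and Ito and Fukuda \cite{IF}
combine this with linearizations of the prox-function in their extended mirror
descent. In those two methods the multiplier is a part of the iteration. Here
the iteration is the ordinary one, and the normalization depends on $u$ and is
applied to the tangent planes. Our contribution is the resulting proof; the
estimate itself belongs to \cite{Source}.

The paper is organized as follows. Sect.~\ref{sect_basics} fixes the notation.
Sect.~\ref{sect_main} contains the theorem, its proof, a comparison with the
usual proof, and the convergence rates. Sect.~\ref{sect_func} applies the
argument to functional constraints, and Sect.~\ref{sect_concl} concludes.

\section{Fundamentals}\label{sect_basics}

Throughout, $\mathbf E$ is a finite-dimensional space with a norm $\|\cdot\|$,
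its dual $\mathbf E^*$ carries the dual norm $\|\cdot\|_*$, and
$Q\subset\mathbf E$ is convex and compact. The prox-function
$\psi:Q\to\mathbb R$ is differentiable and $\sigma$-strongly convex, $\sigma>0$.
As in \cite{Source}, its Bregman divergence
\[
  V_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle
\]
is assumed to be bounded by a number $R$. Thus
\begin{equation}\label{eq_V}
  \frac{\sigma}{2}\|y-x\|^2\le V_\psi(y,x)\le R,\quad\forall x,y\in Q.
\end{equation}
For any $h\in\mathbf E^*$ we have
$\langle h,x-y\rangle\le\|h\|_*\|y-x\|\le
\frac{\sigma}{2}\|y-x\|^2+\frac{1}{2\sigma}\|h\|_*^2$,
so strong convexity gives
\begin{equation}\label{eq_tilt}
  \psi(y)\ge\psi(x)+\langle\nabla\psi(x)-h,\,y-x\rangle
  -\frac{\|h\|_*^2}{2\sigma},\quad\forall x,y\in Q.
\end{equation}

\begin{definition}
Let $\delta\ge0$. An operator $F:Q\to\mathbf E^*$ is \emph{$\delta$-monotone} if
\begin{equation}\label{eq_mon}
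  \langle F(x),x-u\rangle\ge\langle F(u),x-u\rangle-\delta,
  \quad\forall x,u\in Q.
\end{equation}
It is \emph{bounded} by $L_F>0$ if $\|F(x)\|_*\le L_F$ on $Q$.
\end{definition}

\section{Mirror descent for the constrained variational inequality problem}
\label{sect_main}

The problem is to find $x^*\in Q$ with $\langle F(u),x^*-u\rangle\le0$ for all
$u\in Q$. The error of a point $\widehat x\in Q$ is measured by
\[
  \Gap(\widehat x)=\sup_{u\in Q}\,\langle F(u),\widehat x-u\rangle .
\]

\begin{algorithm}[ht]
\caption{Mirror descent (\cite[Algorithm 1]{Source}).}\label{alg_md}
\begin{algorithmic}[1]
\REQUIRE $x^1\in Q$, positive step sizes $\gamma_1,\dots,\gamma_N$.
\FOR{$k=1,\dots,N$}
\STATE $x^{k+1}=\arg\min_{x\in Q}
  \big\{\langle F(x^k),x\rangle+\frac{1}{\gamma_k}V_\psi(x,x^k)\big\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following is \cite[Theorem 3.5]{Source}. There $F$ is also assumed to be
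continuous and bounded, which the estimate does not require.

\begin{theorem}\label{theo_main}
Let $F$ be $\delta$-monotone, let $\gamma_1\ge\dots\ge\gamma_N>0$, and let
$m\ge-1$. Then the iterates of Algorithm~\ref{alg_md} satisfy
\begin{equation}\label{eq_main}
  \Gap(\widehat x)\le\frac1W\left(\frac{R}{\gamma_N^{m+1}}
  +\frac{1}{2\sigma}\sum_{k=1}^N\frac{\|F(x^k)\|_*^2}{\gamma_k^{m-1}}\right)
  +\delta,
\end{equation}
where $W=\sum_{k=1}^N\gamma_k^{-m}$ and
$\widehat x=\frac1W\sum_{k=1}^N\gamma_k^{-m}x^k$.
\end{theorem}

\begin{proof}
Fix $u\in Q$. Adding a constant to $\psi$ does not change $V_\psi$, so we may
assume that $\psi(u)=R$. Then, by \eqref{eq_V},
\[
  t_k:=\psi(x^k)+\langle\nabla\psi(x^k),u-x^k\rangle\in[0,R].
\]
Put $h_k=\gamma_kF(x^k)$. The two terms of $t_{k+1}$ satisfy
\begin{align*}
  \psi(x^{k+1})
  &\ge\langle\nabla\psi(x^k)-h_k,\,x^{k+1}-x^k\rangle
     +\psi(x^k)-\frac{\|h_k\|_*^2}{2\sigma},\\
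  \langle\nabla\psi(x^{k+1}),u-x^{k+1}\rangle
  &\ge\langle\nabla\psi(x^k)-h_k,\,u-x^{k+1}\rangle .
\end{align*}
The first line is \eqref{eq_tilt}. The second says that the function minimized
at $x^{k+1}$ has a non-negative derivative there in the direction $u-x^{k+1}$.
Their sum is
\begin{equation}\label{eq_step}
  t_{k+1}\ge t_k+\langle h_k,x^k-u\rangle-\frac{\|h_k\|_*^2}{2\sigma}.
\end{equation}
Let $c_0=0$ and $c_k=\gamma_k^{-m-1}$. Since $c_k\ge c_{k-1}$ and $t_k\ge0$,
multiplying \eqref{eq_step} by $c_k$ and summing gives
\begin{equation}\label{eq_sum}
  \sum_{k=1}^Nc_k\left(\langle h_k,x^k-u\rangle
  -\frac{\|h_k\|_*^2}{2\sigma}\right)
  \le\sum_{k=1}^N(c_kt_{k+1}-c_{k-1}t_k)\le c_NR .
\end{equation}
By \eqref{eq_mon},
$\sum_kc_k\langle h_k,x^k-u\rangle\ge
W\big(\langle F(u),\widehat x-u\rangle-\delta\big)$.
As $u$ is arbitrary, \eqref{eq_main} follows.
\end{proof}

Geometrically, \eqref{eq_tilt} says that the tangent plane at $x^k$, tilted by
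$-h_k$ and lowered by $\|h_k\|_*^2/(2\sigma)$, stays under the graph of $\psi$.
The algorithm moves to the point where the graph is vertically closest to this
plane, and the tangent plane at that point lies above it on all of $Q$. This is
\eqref{eq_step}.

\begin{remark}[Comparison with the usual proof]
Write $V_k=V_\psi(u,x^k)$. Since $t_k=R-V_k$, inequality \eqref{eq_step} is
equivalent to the classical inequality for one iteration \cite{BT}. Both proofs
use the optimality condition, strong convexity with Young's inequality, the
bound $R$, and $\delta$-monotonicity. The usual proof has two further steps.

First, it converts the optimality condition into divergences by the identity
\[
  \langle\nabla\psi(x^{k+1})-\nabla\psi(x^k),u-x^{k+1}\rangle
  =V_k-V_{k+1}-V_\psi(x^{k+1},x^k).
\]
Above, nothing has to be converted. The two left-hand sides add up to $t_{k+1}$
by definition, and the two right-hand sides contain the same linear functional.

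Second, it sums by parts,
\[
  \sum_{k=1}^Nc_k(V_k-V_{k+1})
  =\sum_{k=1}^N(c_k-c_{k-1})V_k-c_NV_{N+1},
\]
and then estimates the new sum term by term. Above, the sign of $t_k$ is enough,
and the increments $c_k-c_{k-1}$ never have to be collected.

The usual proof is itself elementary, and the removal of these two steps is the
whole of the simplification that we claim.
\end{remark}

\begin{remark}\label{rem_general}
The derivation of \eqref{eq_sum} did not use the particular form of $h_k$ or
$c_k$. It holds for every $u\in Q$, all numbers $0=c_0\le c_1\le\dots\le c_N$
and all $h_k\in\mathbf E^*$, provided that $x^{k+1}$ minimizes
$\langle h_k,x\rangle+V_\psi(x,x^k)$ over $Q$.
\end{remark}

In particular, only the multipliers have to be monotone, and the step sizes need
not be. We can therefore treat non-adaptive and adaptive step sizes together.

\begin{corollary}\label{cor_rates}
Let $F$ be $\delta$-monotone and bounded by $L_F$, and let $m\ge-1$. Run
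Algorithm~\ref{alg_md} with
\[
  \gamma_k=\frac{\sqrt{2\sigma}}{L_k\sqrt k},\quad\text{where }L_k>0
  \text{ and }\|F(x^k)\|_*\le L_k\le L_F .
\]
Let $\widehat x$ be the average of $x^1,\dots,x^N$ with weights proportional to
$k^{m/2}/L_k$. Then
\begin{equation}\label{eq_rate}
  \Gap(\widehat x)\le\frac{L_F}{\sqrt{2\sigma}}\cdot
  \frac{RN^{(m+1)/2}+\sum_{k=1}^Nk^{(m-1)/2}}{\sum_{k=1}^Nk^{m/2}}+\delta .
\end{equation}
The right-hand side is $O(1/\sqrt N)+\delta$ for each fixed $m>-1$, and
$O(\log N/\sqrt N)+\delta$ for $m=-1$.
\end{corollary}

\begin{proof}
Take $h_k=\gamma_kF(x^k)$ and $c_k=k^{(m+1)/2}$, $k\ge1$, in \eqref{eq_sum}.
Then $\|h_k\|_*^2/(2\sigma)\le1/k$, and the numbers
$c_k\gamma_k=\sqrt{2\sigma}\,k^{m/2}/L_k$ are proportional to the weights of
$\widehat x$. By \eqref{eq_mon},
\[
  \big(\Gap(\widehat x)-\delta\big)\sum_{k=1}^Nc_k\gamma_k
  \le RN^{(m+1)/2}+\sum_{k=1}^Nk^{(m-1)/2}.
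\]
Dividing by $\sum_kc_k\gamma_k$ and using $L_k\le L_F$, we get \eqref{eq_rate}.
The rates follow because $\sum_{k\le N}k^a$ has order $N^{a+1}$ for $a>-1$ and
order $\log N$ for $a=-1$.
\end{proof}

\begin{remark}
For $L_k=L_F$ the weights are proportional to $\gamma_k^{-m}$, and we recover
the rates of \cite[Corollaries 3.6--3.8]{Source}. The choice
$L_k=\|F(x^k)\|_*$ is the adaptive rule \cite[(3.16)]{Source}, which is not
analyzed there because it need not be monotone. (If $F(x^k)=0$, then
$\Gap(x^k)\le\delta$ and one may stop.) Corollary~\ref{cor_rates} covers this
rule, although its weights then differ in general from $\gamma_k^{-m}$. For
another approach to adaptive steps, in minimization problems, see \cite{XZZ}.
\end{remark}

\section{Mirror descent for the problem with functional constraints}
\label{sect_func}

Now let the solution also be required to satisfy $g(x)\le0$, where
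$g:Q\to\mathbb R$ is convex, subdifferentiable and $M_g$-Lipschitz. Several
constraints are reduced to one by taking their maximum. As in \cite{Source}, the
problem is feasible, so $g(x^*)\le0$ for some $x^*\in Q$. If $D$ is the diameter
of $Q$, it follows that
\begin{equation}\label{eq_g}
  g(u)\le M_gD,\quad\forall u\in Q .
\end{equation}

\begin{algorithm}[ht]
\caption{Mirror descent with switching (\cite[Algorithm 2]{Source}).}
\label{alg_switch}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon>0$, $x^1\in Q$, positive step sizes
  $\gamma_1,\dots,\gamma_N$; $I=J=\emptyset$.
\FOR{$k=1,\dots,N$}
\IF{$g(x^k)\le\varepsilon$}
\STATE Set $d_k=F(x^k)$ and add $k$ to $I$ (productive step).
\ELSE
\STATE Choose $d_k\in\partial g(x^k)$ and add $k$ to $J$ (non-productive step).
\ENDIF
\STATE $x^{k+1}=\arg\min_{x\in Q}
  \big\{\langle d_k,x\rangle+\frac{1}{\gamma_k}V_\psi(x,x^k)\big\}$.
\ENDFOR
\end{algorithmic}
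\end{algorithm}

Inequality \eqref{eq_sum} also yields the estimate of
\cite[Theorem 4.2]{Source}.

\begin{theorem}\label{theo_func}
Let $F$ be $\delta$-monotone, let $\gamma_1\ge\dots\ge\gamma_N>0$, and let
$m\ge-1$. Suppose that $I\ne\emptyset$ in Algorithm~\ref{alg_switch}, and put
$W=\sum_{k\in I}\gamma_k^{-m}$ and
$\widehat x=\frac1W\sum_{k\in I}\gamma_k^{-m}x^k$. Then
$g(\widehat x)\le\varepsilon$ and
\begin{equation}\label{eq_func}
  \Gap(\widehat x)\le\frac1W\Bigg(\frac{R}{\gamma_N^{m+1}}
  +\frac{1}{2\sigma}\sum_{k=1}^N\frac{\|d_k\|_*^2}{\gamma_k^{m-1}}
  -(\varepsilon-M_gD)\sum_{k\in J}\gamma_k^{-m}\Bigg)+\delta .
\end{equation}
Inequality \eqref{eq_func} is strict if $J\ne\emptyset$.
\end{theorem}

\begin{proof}
Convexity of $g$ gives $g(\widehat x)\le\varepsilon$. By
Remark~\ref{rem_general}, \eqref{eq_sum} holds with $h_k=\gamma_kd_k$ and
$c_k=\gamma_k^{-m-1}$. For $k\in I$ we apply \eqref{eq_mon}. For $k\in J$,
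\eqref{eq_g} gives
$\langle d_k,x^k-u\rangle\ge g(x^k)-g(u)\ge g(x^k)-M_gD$. Taking the supremum
over $u$, we obtain
\[
  W\big(\Gap(\widehat x)-\delta\big)
  +\sum_{k\in J}\frac{g(x^k)-M_gD}{\gamma_k^{m}}
  \le\frac{R}{\gamma_N^{m+1}}
  +\frac{1}{2\sigma}\sum_{k=1}^N\frac{\|d_k\|_*^2}{\gamma_k^{m-1}} .
\]
It remains to use $g(x^k)>\varepsilon$ for $k\in J$.
\end{proof}

\begin{remark}
In \cite{Source}, inequality \eqref{eq_func} is stated as strict in all cases,
but equality can occur when $J=\emptyset$. Take $Q=[0,1]$, $\psi(x)=x^2/2$,
$\sigma=1$, $R=1/2$, $g(x)=x-1$, and the $\delta$-monotone operator
$F(x)=1+\delta(1-x)$. With $N=1$, $x^1=1$ and $\gamma_1=1$, both sides of
\eqref{eq_func} equal $1+\delta$. The same example gives equality in
\eqref{eq_main}.
\end{remark}

\section{Conclusion}\label{sect_concl}

We proved the weighted gap estimate of \cite{Source} by following the tangent
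planes of the prox-function, normalized so that their heights above the
comparison point lie in $[0,R]$. The argument consists of one sum of two
inequalities and one telescoping sum. Since it does not depend on how the search
directions are chosen, it also gives the estimate for functional constraints
and, with suitable weights, the same rates for adaptive step sizes.

\end{document}
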